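\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\DeclareMathOperator{\KS}{\mathrm{C}\mskip 1mu}
\newcommand{\cnd}{\mskip 1mu | \mskip 1mu }
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Inequalities for entropies and dimensions\\ of projections and sections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen proved that a linear inequality for entropies is true if and only if a corresponding statement about splitting sets into parts with low-dimensional coordinate projections is true. We extend this result to sections and to arbitrary finite families of real linear maps, and give an entropy criterion for splitting statements with any mixture of Hausdorff and packing dimensions. Sections correspond to conditional entropies whose conditions carry additional information. The criterion is necessary and sufficient for splitting compact sets into Borel parts. For arbitrary sets and parts it is sufficient, and it is necessary if a bound on sections is required of at most one part.
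\end{abstract}

\section{Introduction}

\subsection*{Inequalities for entropies and splittings}

Given a tuple $x=\langle x_1,\ldots,x_m\rangle$ and a set $I\subset\{1,\ldots,m\}$, we write $x_I$ for the tuple of components with indices in $I$. Similarly, $S_I$ denotes the projection of a set $S\subset\R^m$. Consider an inequality for Shannon entropies with positive coefficients,
\begin{equation}\label{plain}
\sum_{I\in\mathcal I}\lambda_I H(\xi_I)\le\sum_{J\in\mathcal J}\mu_J H(\xi_J).
\end{equation}
The inequalities of this form that hold for all random variables with finite ranges can be described in terms of Kolmogorov complexity~\cite{hrsv} and of finite groups~\cite{chan-yeung}. Shen~\cite{shen} found a geometric description: (\ref{plain}) is always true if and only if, for every $S\subset\R^m$ and all $a_I\ge0$ with
\[
\sum_{J\in\mathcal J}\mu_J\dim_p S_J\le\sum_{I\in\mathcal I}\lambda_I a_I,
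\]
there is a splitting $S=\bigcup_{I\in\mathcal I}S^I$ with $\dim_H S^I_I\le a_I$. Here $\dim_H$ and $\dim_p$ are the Hausdorff and packing dimensions.

This theorem suggests three questions. The first concerns conditional entropies. For finite sets, Romashchenko, Shen and Vereshchagin~\cite{rsv} showed that a conditional term corresponds to the size of the largest section. What corresponds to the \emph{dimension} of the largest section? The obvious answer is wrong, since even the chain rule fails (Example~2 below).

The second question concerns the kind of dimension. Shen's theorem uses packing dimension in the assumption and Hausdorff dimension in the conclusion, which is the weakest possible choice. Which other choices give true statements?

The third question is whether coordinate projections can be replaced by other linear maps. Fraser~\cite{fraser} recently proved dimension versions of one family of inequalities, the Brascamp--Lieb inequalities. They have a single term on the left and need no splitting. There are also related results for measures. Makkuva and Wu~\cite{makkuva-wu} and Shin~\cite{shin} transfer inequalities between discrete and differential entropies of integer linear forms. Stotz and B\"olcskei~\cite{stotz} turn entropies of real linear forms in independent variables into dimensions of self-similar measures.

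We answer the three questions together.

\subsection*{Sections and linear maps}

Fix a linear subspace $E\subset\R^m$; all our sets will lie in $E$. This is a way to handle arbitrary linear maps $L_1,\ldots,L_r$ on $\R^k$. If $E$ is the image of the embedding $x\mapsto\langle x,L_1x,\ldots,L_rx\rangle$, these maps become coordinate projections. No arithmetic assumption is made on their coefficients.

A \emph{term} is a pair $t=(I\cnd J)$ of subsets of $\{1,\ldots,m\}$ with $I\ne\varnothing$, and $J$ is its \emph{condition}. Let $T$ be the set of all terms. For $S\subset E$ put
\[
S_t(y)=\{s_I\colon s\in S,\ s_J=y\},\qquad \dim_H S_t=\sup_y\dim_H S_t(y),
\]
and define $\dim_pS_t$ in the same way. The empty set has dimension $0$. If $J$ is empty, we get the projection $S_I$ and write $I$ for $(I\cnd\varnothing)$.

On the probabilistic side we take \emph{two} jointly distributed random vectors $\xi,\eta$, each with finitely many values in $E$, and put
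\[
H_t(\xi,\eta)=H(\xi_I\cnd\xi_J,\eta_J).
\]
Logarithms are binary. The vector $\eta$ appears only in conditions, so $H_I(\xi,\eta)=H(\xi_I)$.

Our main result, Theorem~\ref{criterion}, determines in terms of these entropies which bounds on the dimensions of a compact set guarantee a splitting into Borel parts with given bounds on their dimensions. Each bound may concern a projection or sections, and either kind of dimension. The criterion also guarantees a splitting of an arbitrary set, with no claim of measurability.

In particular (Theorem~\ref{linear}), Shen's equivalence extends in this form to linear inequalities for the $H_t$ with no identically zero term on the left. The kind of dimension may moreover be changed in any one term. All statements that satisfy the criterion follow from these once-changed inequalities and the trivial bounds (Proposition~\ref{faces}).

\subsection*{Dimensions and point-to-set principle}

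We use the standard facts about dimensions found in~\cite{falconer}. In particular, $\dim_pZ$ is the infimum of all $a$ such that $Z$ is covered by countably many compact sets of upper box dimension at most $a$.

For a real vector $x$ let $[x]_n=\lfloor 2^nx\rfloor$, taken coordinatewise. We identify this integer vector with the dyadic cube of level $n$ that contains $x$. Let $\KS^X$ be Kolmogorov complexity with oracle $X$. Fewer than $2^{q+1}$ objects have complexity at most $q$. By the \emph{point-to-set principle} of J.~Lutz and N.~Lutz~\cite{lutz}, every set $Z$ has an oracle $X$ such that
\[
\liminf_n \frac{\KS^X([x]_n)}{n}\le\dim_HZ,\qquad
\limsup_n \frac{\KS^X([x]_n)}{n}\le\dim_pZ\qquad\text{for all }x\in Z.
\]

We need the opposite direction in a form that does not mention programs, and call it the \emph{counting bound}. Let $k(u,n)$ be non-negative integers such that, for all $n$ and $q$, at most $2^q\,\mathrm{poly}(n)$ cubes $u$ of level $n$ have $k(u,n)\le q$. If $\liminf k([x]_n,n)/n\le a$ for all $x\in Z$, then $\dim_HZ\le a$. If this holds with $\limsup$, then $\dim_pZ\le a$.

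Indeed, for $a'>a$ at most $2^{a'n}\mathrm{poly}(n)$ cubes of level $n$ have $k\le a'n$. In the first case each point of $Z$ lies in such a cube for infinitely many $n$, so $Z$ has Hausdorff measure zero in every dimension above $a'$. In the second case this happens for all large $n$, so $Z$ is a countable union of sets of upper box dimension at most $a'$.

Section~\ref{examples} contains three examples that explain the form of our results. In Section~\ref{general} we pass from sets to entropies. In Section~\ref{equivalence} we pass from entropies to sets and obtain the equivalence.

\section{Mixed dimensions and sections: examples}\label{examples}

\subsection*{Example 1}

Let $S\subset\R^3$, and apply the point-to-set principle with one oracle $X$ for its three planar projections. For $s\in S$ we have the standard inequality
\[
2\KS^X([s]_n)\le\KS^X([s_{12}]_n)+\KS^X([s_{13}]_n)+\KS^X([s_{23}]_n)+O(\log n).
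\]
Shen takes upper limits here and gets an inequality for packing dimensions. If we instead follow a sequence of $n$ on which $\KS^X([s_{12}]_n)/n$ tends to its lower limit, we get
\[
2\dim_HS\le\dim_HS_{12}+\dim_pS_{13}+\dim_pS_{23}.
\]
This choice of scales is familiar from product formulas, and Fraser uses it for box dimensions~\cite[Proposition 2.6]{fraser}. In general only one term can choose the scales: two sets of Hausdorff dimension $0$ may have a product of dimension $1$, see~\cite[Chapter 7]{falconer}. So a point should be described by a \emph{set} of entropy vectors, coming from different scales.

\subsection*{Example 2}

The chain rule $H(\xi_1,\xi_2)=H(\xi_1)+H(\xi_2\cnd\xi_1)$ consists of two inequalities. One of them corresponds to the classical fact that a planar set with many large sections is large~\cite[Chapter 7]{falconer}. The other suggests the bound $\dim_HS\le\dim_pS_1+\dim_pS_{2\cnd1}$, which is false. Consider the compact set
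\[
S=\Bigl\{\Bigl\langle\sum_{k\ge1} b_k3^{-k^2},\ \sum_{k\ge1} b_k2^{-k}\Bigr\rangle\colon b_k\in\{0,1\}\Bigr\}.
\]
Its first projection has packing dimension $0$, and each vertical section has at most one point. Yet its second projection is $[0,1]$.

The reason is that a section fixes a coordinate with infinite precision. At level $n$ the condition contains both the first $n$ digits of this coordinate and all the later ones. In $H(\xi_I\cnd\xi_J,\eta_J)$ the vector $\eta$ represents the later digits. This also shows why we cannot simply quote the inequalities for complexities. Their error terms depend on the lengths of the conditions, and our conditions are infinite.

\subsection*{Example 3}

Assuming the continuum hypothesis, Sierpi\'nski~\cite{sierpinski} split the plane into a set with countable vertical sections and a set with countable horizontal sections. Under this hypothesis the false inequality $H_{1\cnd2}+H_{2\cnd1}\le0$ thus has a true splitting statement, if arbitrary parts are allowed. For this reason the reverse implication will concern Borel parts, and the direct implication has to produce such parts.

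\section{Profiles of points: general statement}\label{general}

We will often pack several vectors of $E$ into one. For reals $f_1,\ldots,f_q$ put
\[
F(v^1,\ldots,v^q)=f_1v^1+\ldots+f_qv^q.
\]
This map applies both to numbers and to vectors, commutes with projections, and sends $E^q$ into $E$. Let $V\subset\R$ be finite, and let the $f_l$ be independent and uniform in $[0,1]$. For distinct $v,v'\in V^q$ we have
\begin{equation}\label{hash}
\Pr\bigl[\,|F(v)-F(v')|\le\delta\,\bigr]\le c_V\delta,
\end{equation}
where $c_V$ depends only on $V$. To see this, fix all the $f_l$ except one at a position where $v$ and $v'$ differ. In particular, $F$ is almost surely injective on $V^q$. So finitely many random vectors with finite ranges in $E$ can be \emph{merged} into one, whose $i$th coordinate carries the same information as their $i$th coordinates together.

Let $\Gamma_E\subset\R^T$ be the closure of the set of positive multiples of the vectors $(H_t(\xi,\eta))_{t\in T}$. Merging independent pairs adds these vectors, so $\Gamma_E$ is a closed convex cone. The set
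\[
P_E=\{h\in\Gamma_E\colon h_{\{i\}}\le1\text{ for all }i\}
\]
is compact, since $0\le h_t\le m$ on it.

A \emph{marked term} $\tau$ is a term with a mark $H$ or $p$. For $\tau=(t,H)$ we write $\dim_\tau S=\dim_HS_t$, and for $\tau=(t,p)$ we write $\dim_\tau S=\dim_pS_t$. The \emph{profile} of a non-empty compact set $K\subset P_E$ is the vector $d$ with coordinates
\[
d_{t,H}=\min_{h\in K}h_t,\qquad d_{t,p}=\max_{h\in K}h_t.
\]
Let $B_E$ be the set of all profiles. Every profile comes from a set $K$ with at most $2\,\#T$ elements, so $B_E$ is compact.

\begin{theorem}\label{direct}
For every $S\subset E$ there is a map $d\colon S\to B_E$ such that, for every marked term $\tau$,
\begin{enumerate}
\item[\textup{(a)}] $d_\tau(s)\le\dim_\tau S$ for all $s\in S$\textup;
\item[\textup{(b)}] $\dim_\tau S'\le\sup_{s\in S'}d_\tau(s)$ for all non-empty $S'\subset S$.
\end{enumerate}
If $S$ is compact, the map can be chosen to be Borel.
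\end{theorem}

The proof uses four lemmas. The first replaces the inequalities for complexities. It resembles the splitting theorem of~\cite{rsv}, but it has no error term, so the size of the conditions does not matter. Its proof is a duality argument of the kind used for common priors in game theory~\cite{samet}.

\begin{lemma}\label{duality}
Let $\Omega$ be a finite non-empty set. For each $t\in T$ let $u_t,y_t$ be functions on $\Omega$, and let $q_t\ge0$. At least one of the following holds.
\begin{enumerate}
\item[\textup{(A)}] Some distribution on $\Omega$ has $H(u_t\cnd y_t)\ge q_t$ for all $t$.
\item[\textup{(B)}] There are sets $D_t(y)$, each with fewer than $2^{q_t}$ elements, such that every $\omega\in\Omega$ satisfies $u_t(\omega)\in D_t(y_t(\omega))$ for some $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the finite system of linear inequalities
\[
\Pr[u_t=u,\ y_t=y]-2^{-q_t}\Pr[y_t=y]\le0
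\]
for an unknown distribution, where $t\in T$ and $u,y$ run over the ranges of $u_t,y_t$. A solution gives (A). If there is none, the minimax theorem gives weights $w_t(u,y)\ge0$ such that
\[
\sum_t\Bigl(w_t(u_t(\omega),y_t(\omega))-2^{-q_t}\sum_u w_t(u,y_t(\omega))\Bigr)>0
\qquad\text{for all }\omega\in\Omega.
\]
Let $D_t(y)$ consist of all $u$ with $w_t(u,y)>2^{-q_t}\sum_{u'}w_t(u',y)$. There are fewer than $2^{q_t}$ of them. For every $\omega$ one of the summands above is positive, which gives (B).
\end{proof}

The second lemma rounds the points of $E$ without leaving $E$. Rounding each coordinate to the dyadic grid would destroy the linear relations between the coordinates. Sets of polynomial values like those below are used in real interference alignment~\cite{motahari}, and the pigeonhole choice of the degree appears in~\cite{tao}.

\begin{lemma}\label{rounding}
There are maps $\rho_n\colon E\cap[-1,1]^m\to E$ with finite ranges and numbers $e_n=o(n)$ with the following property. For every $i$, each value of $[s_i]_n$ is compatible with at most $2^{e_n}$ values of $\rho_n(s)_i$, and vice versa.
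\end{lemma}

\begin{proof}
It is enough to get $e_n\le\eps n+O(\log n)$ for each fixed $\eps>0$, with constants depending on $\eps$ and $E$. Then we can let $\eps$ tend to zero slowly with $n$.

Let $\Theta=(\theta_{ij})$ be the matrix of the orthogonal projection onto $E$. For $A\subset\R$ let $A_i$ be the sumset $\theta_{i1}A+\ldots+\theta_{im}A$. We will construct a finite set $A$ such that
\begin{equation}\label{net}
\{[a]_n\colon a\in A\}\supset\{-2^n,\ldots,2^n\},\qquad
\#(A+A_i)\le2^{(1+\eps)n+O(\log n)}\quad\text{for all }i.
\end{equation}
Given such a set, choose $s'\in A^m$ with $[s']_n=[s]_n$ and put $\rho_n(s)=\Theta s'$. Then $\rho_n(s)_i\in A_i$, and $|\rho_n(s)_i-s_i|\le m2^{-n}$ because $\Theta s=s$. The set $A$ contains $2^n$ points at mutual distances greater than $2^{-n}$. If we take the part of $A_i$ in an interval of length $2^{-n}$ and shift it by these points, we get disjoint subsets of $A+A_i$. So this part has at most $2^{\eps n+O(\log n)}$ elements. Both required bounds follow.

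To construct $A$, let $V^{(l)}$ be the set of values at $\Theta$ of the integer polynomials in $m^2$ variables that have degree at most $l$ and coefficients at most $(m+1)^l$ in absolute value. Then $V^{(l)}+V^{(l)}_i\subset V^{(l+1)}$. The numbers $\log\#V^{(l)}$ are positive and bounded by a polynomial in $l$. Hence $\#V^{(l+1)}\le(\#V^{(l)})^{1+\eps}$ for some $l$. Fix this $l$, and put
\[
V=V^{(l)},\qquad q=\lceil n/\log\#V\rceil,\qquad Q=(\#V)^q\ge2^n.
\]

By~(\ref{hash}), the expected number of pairs $v,v'\in V^q$ with $[F(v)]_n=[F(v')]_n$ is at most $Q+c_VQ^22^{-n}=O(Q^22^{-n})$. Fix an $F$ for which this bound holds. By the Cauchy--Schwarz inequality, the set $W=\{[F(v)]_n\colon v\in V^q\}$ has at least $c2^n$ elements, for a constant $c>0$.

The set $W$ lies in $[-R,R]$ for an integer $R\ge2^n$ with $R=O(n2^n)$. A shift of $W$ by a uniformly random integer in $[-2R,2R]$ covers a given integer in $[-2^n,2^n]$ with probability $\#W/(4R+1)\ge c'/n$. By the union bound, some set $G$ of $O(n^2)$ shifts covers all these integers.

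Let $A=F(V^q)+2^{-n}G$. The first part of~(\ref{net}) holds by the choice of $G$. By linearity,
\[
A+A_i\subset F\bigl((V^{(l+1)})^q\bigr)+2^{-n}(G+G_i).
\]
So $\#(A+A_i)\le Q^{1+\eps}(\#G)^{m+1}$. Since $Q=O(2^n)$, the second part follows.
\end{proof}

The third lemma puts side information into the vector $\eta$. It adapts the secret sharing scheme of Ito, Saito and Nishizeki~\cite{isn}. Write $J'\preceq J$ if $s_J=0$ implies $s_{J'}=0$ for $s\in E$. Equivalently, $s_{J'}$ is a function of $s_J$ on $E$.

\begin{lemma}\label{sharing}
Let $\omega$ be a random variable with finite range, and let $\ell_J$, for $J\subset\{1,\ldots,m\}$, be functions of $\omega$. Assume that $\ell_\varnothing$ is constant and that $\ell_J$ determines $\ell_{J'}$ whenever $J'\preceq J$. Then there is a random vector $\eta$ with finite range in $E$, jointly distributed with $\omega$, such that each $\eta_J$ determines $\ell_J$ and is independent of $\omega$ given $\ell_J$.
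\end{lemma}

\begin{proof}
Encode the values of each $\ell_{J'}$ by residues modulo a large integer $M$. If $J'\preceq\varnothing$, then $\ell_{J'}$ is constant and needs no attention. For every other $J'$, choose \emph{shares} $\sigma(J',J'')\in\{0,\ldots,M-1\}$, one for each $J''$ with $J'\not\preceq J''$. Choose them uniformly subject to their sum being $\ell_{J'}$ modulo $M$. Given $\omega$, these choices are independent for different $J'$.

For each share fix a vector $v(J',J'')\in E$ whose $J''$-projection is zero and whose $J'$-projection is not. Merge all the vectors $\sigma(J',J'')\,v(J',J'')$ into $\eta$. Then $\eta_J$ carries the same information as the list of those shares whose vectors have a non-zero $J$-projection.

If $J'\preceq J$, this list contains all the shares of $\ell_{J'}$. In particular, it determines $\ell_J$. If $J'\not\preceq J$, the share $\sigma(J',J)$ is missing, and the other shares of $\ell_{J'}$ are independent and uniform whatever $\omega$ is. So the distribution of $\eta_J$ given $\omega$ depends only on the $\ell_{J'}$ with $J'\preceq J$, and hence only on $\ell_J$.
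\end{proof}

The last lemma chooses oracles for the sections.

\begin{lemma}\label{oracles}
Let $S\subset[-1,1]^m$ and $t=(I\cnd J)$. There are oracles $X(t,y)$, for $y\in\R^J$, such that for all $s\in S$
\[
\liminf_n\frac{\KS^{X(t,s_J)}([s_I]_n)}{n}\le\dim_HS_t,\qquad
\limsup_n\frac{\KS^{X(t,s_J)}([s_I]_n)}{n}\le\dim_pS_t.
\]
If $S$ is compact, the map $y\mapsto X(t,y)$ can be chosen to be Borel.
\end{lemma}

Only the last sentence needs more than the point-to-set principle. For it we use two theorems about subsets of $\R^J\times Y$, where $Y$ is a compact metric space. The first says that a Borel set with compact sections has a Borel projection to $\R^J$ \cite[Theorem 18.18]{kechris}.

The second is the Burgess--Hillard theorem~\cite[Theorem 35.43]{kechris}, of which we need the following case. Let $\mathcal F$ be a Borel family of compact subsets of $Y$ that is closed under taking compact subsets. Suppose that every section of a compact set $Z\subset\R^J\times Y$ is a countable union of members of $\mathcal F$. Then $Z$ is covered by countably many Borel sets all of whose sections belong to $\mathcal F$.

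\begin{proof}[Proof of Lemma~\ref{oracles}]
For arbitrary $S$, apply the point-to-set principle to each section. Now let $S$ be compact. Put $\alpha=\dim_HS_t$, $\beta=\dim_pS_t$ and $Z=\{\langle s_J,s_I\rangle\colon s\in S\}$.

For $j\ge1$, enumerate the finite families of dyadic cubes of levels at least $j$ that contain at most $2^{(\alpha+1/j)n}$ cubes of each level $n$. Let $W_j(y)$ be the first family whose union contains $S_t(y)$ in its interior. It exists because $S_t(y)$ is compact and has Hausdorff measure zero in dimension $\alpha+1/j$. For a fixed family the requirement is an open condition on $y$, since $Z$ is compact. So $W_j$ is Borel.

The compact subsets of $[-1,1]^I$ of upper box dimension at most $\beta+1/j$ form a Borel family, and the Burgess--Hillard theorem applies to this family and to $Z$. Let $Z^{j,1},Z^{j,2},\ldots$ be the resulting Borel sets. Let $W_{j,l,n}(y)$ be the set of cubes of level $n$ whose closures meet the section of $Z^{j,l}$ over $y$. It is a Borel function of $y$ by the projection theorem. For fixed $j,l,y$ it has at most $2^{(\beta+1/j+o(1))n}$ elements.

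Let $X(t,y)$ encode all the finite sets $W_j(y)$ and $W_{j,l,n}(y)$, and let $x\in S_t(y)$. For every $j$ there is $n\ge j$ such that the cube $[x]_n$ belongs to $W_j(y)$. With the oracle it is described by $(\alpha+1/j)n+O(\log n)$ bits. For every $j$ there is also $l$ such that $[x]_n\in W_{j,l,n}(y)$ for all $n$. This gives descriptions of length $(\beta+1/j+o(1))n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{direct}]
The value of $\dim_\tau$ on a countable union is the supremum of its values on the pieces. So we may assume that $S$ is bounded and, after scaling, that $S\subset[-1,1]^m$. Take the oracles from Lemma~\ref{oracles}. In steps 1--3 the level $n$ is fixed. Put $n^*=m(n+2)$; at most $2^{n^*}$ cubes of level $n$ meet $[-1,1]^I$, and we consider only these cubes.

\textbf{1}. We first replace the infinite conditions by finite labels. For $t=(I\cnd J)$ put
\[
k_t(u,y)=\min\bigl(\KS^{X(t,y)}(u),\,n^*\bigr),\qquad k_t(s)=k_t([s_I]_n,s_J).
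\]
The \emph{label} $\ell_J(s)$ records, for every $J'\preceq J$, the cube $[s_{J'}]_n$ and the tables of the functions $u\mapsto k_{I\cnd J'}(u,s_{J'})$ for all non-empty $I$. It depends only on $s_J$ and takes finitely many values. The label $\ell_\varnothing$ is constant, and $\ell_J$ determines $\ell_{J'}$ for $J'\preceq J$.

The full label $\omega(s)=\ell_{\{1,\ldots,m\}}(s)$ determines $[s]_n$, all the other labels, and the vector $k(s)=(k_t(s))_{t\in T}$. For $r\in\{0,\ldots,n^*\}^T$ let $\Omega_r=\{\omega(s)\colon s\in S,\ k(s)=r\}$.

\textbf{2}. For each pair $q,r\in\{0,\ldots,n^*\}^T$ with $\Omega_r\ne\varnothing$, apply Lemma~\ref{duality} to the set $\Omega_r$, the functions $u_t=[s_I]_n$ and $y_t=\ell_J$, and the numbers $q_t$. Call the pair \emph{entropic} if (A) holds. Otherwise fix sets $D^{q,r}_t(\ell)$ as in (B), taking them empty for labels that do not occur in $\Omega_r$.

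Let $k'_t(u,\ell)$ be the least $q_t$ over all non-entropic pairs with $u\in D_t^{q,r}(\ell)$, or $n^*+1$ if there is no such pair. Put $k'_t(s)=k'_t([s_I]_n,\ell_J(s))$. There are at most $(n^*+1)^{2\#T}$ pairs and at most $2^{n^*}$ cubes. Hence for all $\ell$ and all integers $j\ge0$
\begin{equation}\label{count}
\#\{u\colon k'_t(u,\ell)\le j\}\le(n^*+1)^{2\#T}\,2^j.
\end{equation}
Also $k'_t\ge1$, because $D_t^{q,r}(\ell)$ is empty when $q_t=0$.

For $s\in S$ put $q_t=k'_t(s)-1$ and $r_t=k_t(s)$. We claim that this pair is entropic. Otherwise (B), applied to $\omega(s)\in\Omega_r$, gives a term $t$ with $[s_I]_n\in D_t^{q,r}(\ell_J(s))$. Then $k'_t(s)\le q_t$, a contradiction.

\textbf{3}. We attach a vector of $P_E$ to each entropic pair $q,r$. Let $\omega\in\Omega_r$ have the distribution from (A). For each of its values choose a point of $S$ with this full label, and let $z$ be the resulting random point. Then
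\[
q_t\le H([z_I]_n\cnd\ell_J)\le r_t+1.
\]
The upper bound holds because $\ell_J$ contains the table of $k_t(\cdot,z_J)$, in which fewer than $2^{r_t+1}$ cubes have the value $r_t$.

Let $\xi=\rho_n(z)$, and take $\eta$ from Lemma~\ref{sharing}. Since $\xi$ is a function of $\omega$, we have $H_t(\xi,\eta)=H(\xi_I\cnd\xi_J,\ell_J)$. The label $\ell_J$ contains $[z_J]_n$. So by Lemma~\ref{rounding} each of the entropies $H(\xi_J\cnd\ell_J)$, $H(\xi_I\cnd[z_I]_n)$ and $H([z_I]_n\cnd\xi_I)$ is at most $me_n$. It follows that
\[
\bigl|H_t(\xi,\eta)-H([z_I]_n\cnd\ell_J)\bigr|\le2me_n.
\]
Similarly, $H(\xi_i)\le n+2+e_n$. Therefore the vector $(H_t(\xi,\eta))_t/(n+2+e_n)$ belongs to $P_E$.

Let $h(s,n)$ be the vector attached in this way to the pair obtained from $s$ in step~2. We have shown that
\begin{equation}\label{sandwich}
\frac{k'_t(s)}{n}-o(1)\le h_t(s,n)\le\frac{k_t(s)}{n}+o(1),
\end{equation}
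where $k_t$ and $k'_t$ are taken at level $n$.

\textbf{4}. Let $d(s)$ be the profile of the set of limit points of the sequence $h(s,n)$. Thus $d_{t,H}(s)$ and $d_{t,p}(s)$ are the lower and upper limits of $h_t(s,n)$. The right inequality in~(\ref{sandwich}) and Lemma~\ref{oracles} give~(a).

To prove (b), fix a section $S'_t(y)$. At each level the label $\ell_J(s)$ is the same for all $s$ with $s_J=y$. For these points $k'_t(s)$ is therefore a function of $[s_I]_n$ and $n$. By~(\ref{count}) the counting bound applies to this function, and the left inequality in~(\ref{sandwich}) gives~(b).

Finally, $h(s,n)$ is a function of the full label of $s$ at level $n$. For compact $S$ this label is a Borel function of $s$, since the oracles are Borel and $\KS^X(u)$ is a Borel function of $X$. So $d$ is Borel.
\end{proof}

\section{Equivalence}\label{equivalence}

We now show that every profile occurs. It even occurs on a set whose dimensions are all inherited by some part of any finite Borel splitting.

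\begin{theorem}\label{reverse}
For every $d\in B_E$ there are a compact set $S\subset E$ and a Borel probability measure $\nu$ on $S$ such that $\dim_\tau S'=d_\tau$ for all marked terms $\tau$ and all Borel sets $S'\subset S$ with $\nu(S')>0$.
\end{theorem}

\begin{proof}
As in~\cite{shen}, we build a Cantor-type set. There the dimensions only have to be proportional to the entropies. Here we need their exact values, and the set has to stay inside $E$.

\textbf{1}. Call a random vector in $E\cap[-1,1]^m$ a \emph{digit of length} $N\ge1$ if any two distinct values of the same coordinate differ by at least $5\cdot2^{-N}$. Each coordinate of such a digit has at most $2^N$ values. Every random vector with finite range in $E\cap[-1,1]^m$ is a digit of some length.

\begin{lemma}\label{block}
For every $h\in P_E$ and $\eps>0$ there is a pair of digits $\xi,\eta$, with $\xi$ of some length $N$, that has the following property. For every $t=(I\cnd J)$, given any value of $\langle\xi_J,\eta_J\rangle$, the vector $\xi_I$ has at most $2^{N(h_t+\eps)}$ values, each of conditional probability at most $2^{-N(h_t-\eps)}$.
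\end{lemma}

\begin{proof}[Proof of the lemma]
Approximating $(1-\delta)h$ for small $\delta>0$, we find a pair $\xi^0,\eta^0$ in $E$ and a number $c>0$ such that
\[
H(\xi^0_i)<c\ \text{ for all }i,\qquad |H_t(\xi^0,\eta^0)/c-h_t|<\eps/2\ \text{ for all }t.
\]
By continuity we may assume that all probabilities are rational. Let $R\ge1$ bound the absolute values of all coordinates. Let $q$ be a large multiple of the common denominator of the probabilities, and put $N=\lceil cq\rceil$.

Following Chan and Yeung~\cite{chan-yeung}, consider the set $\Omega$ of sequences of $q$ values of $\langle\xi^0,\eta^0\rangle$ whose frequencies equal the probabilities. Write its elements as $\langle x,y\rangle$ with $x,y\in E^q$, and apply projections termwise. A \emph{$J$-class} is a non-empty level set of $\langle x_J,y_J\rangle$ in $\Omega$. Permutations of the $q$ positions act transitively on $\Omega$. So the value of $x_I$ divides every $J$-class into the same number $M_t$ of equal pieces. The usual estimates for multinomial coefficients give
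\[
\log M_t=qH_t(\xi^0,\eta^0)+O(\log q),
\]
and show that $x_i$ takes at most $2^{qH(\xi^0_i)}$ values.

Choose $F$ at random. Call $\langle x,y\rangle\in\Omega$ \emph{bad} if there are $i$ and $\langle x',y'\rangle\in\Omega$ with $x'_i\ne x_i$ and $|F(x_i)-F(x'_i)|\le5qR\,2^{-N}$. By~(\ref{hash}), a given element is bad with probability $O\bigl(q\sum_i2^{qH(\xi^0_i)-N}\bigr)$, which tends to zero. For large $q$ we can therefore fix $F$ so that at most half of $\Omega$ is bad and $F$ is injective on the values of each $x_i$ and each $y_i$.

Delete the bad elements. Then repeat the following step as long as possible: if some $J$-class has kept a positive fraction of its elements smaller than $2^{-m-2}$, delete the rest of this class. No class is treated twice, and there are $2^m$ sets $J$. So these steps remove at most a quarter of $\Omega$, and a non-empty set remains.

Take $\langle x,y\rangle$ uniformly in the remaining set, and put $\xi=F(x)/(qR)$ and $\eta=F(y)/(qR)$. Then $\xi$ is a digit of length $N$. Given $\langle\xi_J,\eta_J\rangle$, the vector $\xi_I$ has at most $M_t$ values, each of probability at most $2^{m+2}/M_t$. For large $q$ these bounds imply the required ones.
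\end{proof}

\textbf{2}. Let $d$ be the profile of a finite set $K\subset P_E$. We form a sequence of independent pairs $\langle\xi^k,\eta^k\rangle$, $k\ge1$, in stages. The stages use the vectors of $K$ in cyclic order. Stage $r$ consists of copies of the pair given by Lemma~\ref{block} for its vector and for $\eps=1/r$. Write $h^k,\eps_k,N_k$ for the parameters of the $k$th pair, and call $N_k$ the length of this pair. Put $L_k=N_1+\ldots+N_k$.

We take so many copies in stage $r$ that its length is at least $r$ times the total length of all earlier stages and of one pair from stage $r+1$. Then $N_{k+1}=o(L_k)$. The averages $(N_1h^1+\ldots+N_kh^k)/L_k$ lie in the convex hull of $K$, and every element of $K$ is a limit point of them.

Next we insert the digits $\eta^1,\eta^2,\ldots$, in this order, into the sequence $\xi^1,\xi^2,\ldots$ As in Example~2, we do this sparsely. We place $\eta^k$ so far along that the total length of $\eta^1,\ldots,\eta^k$ is at most $1/k$ times the total length of the $\xi$-digits before it.

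Let $\zeta^1,\zeta^2,\ldots$ be the resulting sequence, and let $n_j$ be the total length of its first $j$ digits, with $n_0=0$. Then $n_{j+1}/n_j\to1$, and the inserted digits contribute $o(n_j)$ to $n_j$. Put $g^j=\frac1{n_j}\sum N_kh^k$, where the sum is over all $k$ such that $\xi^k$ is among the first $j$ digits. By construction,
\begin{equation}\label{limits}
\liminf_j g^j_t=d_{t,H},\qquad\limsup_j g^j_t=d_{t,p}.
\end{equation}

Let $\nu$ be the distribution of the point
\[
s=\sum_{j\ge1}2^{-n_{j-1}}\zeta^j\in E,
\]
and let $S$ be the compact set of these sums over all possible values of the pairs. We measure distances in the maximum norm. The terms after the $j$th contribute at most $2\cdot2^{-n_j}$ to the sum. So if the first $j$ digits of two points agree in coordinate $i$, their $i$th coordinates differ by at most $4\cdot2^{-n_j}$. If the first disagreement in coordinate $i$ is at the $j$th digit, they differ by at least $(5-4)2^{-n_j}=2^{-n_j}$.

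\textbf{3}. Fix $t=(I\cnd J)$. By the last remark, fixing $s_J=y$ is the same as fixing $\langle\xi^k_J,\eta^k_J\rangle$ for all $k$. Let $\nu_y$ be the distribution of $s$ when the pairs are independent and each is conditioned on its $J$-projection. The measure $\nu$ is the average of the measures $\nu_y$.

Consider the $I$-projections of the first $j$ digits when $s_J=y$. By Lemma~\ref{block}, they have at most $2^{n_j(g^j_t+o(1))}$ joint values; the inserted digits contribute only a factor $2^{o(n_j)}$. Each joint value has $\nu_y$-probability at most $2^{-n_j(g^j_t-o(1))}$.

The first bound shows that $S_t(y)$ is covered by $2^{n_j(g_t^j+o(1))}$ sets of diameter at most $4\cdot2^{-n_j}$. Together with~(\ref{limits}) and $n_{j+1}/n_j\to1$, this bounds its lower box dimension by $d_{t,H}$ and its upper box dimension by $d_{t,p}$. Hence $\dim_\tau S\le d_\tau$ for both marks.

Now let $S'\subset S$ be Borel with $\nu(S')>0$, and choose $y$ with $\nu_y(S')>0$. The set $S'_t(y)$ has positive outer measure for the $I$-projection of $\nu_y$. By the second bound and the separation of digits, this projection gives mass at most $2^{-n_j(g^j_t-o(1))}$ to any set of diameter less than $2^{-n_j}$. Since $n_{j+1}/n_j\to1$, the mass distribution principle gives $\dim_HS'_t(y)\ge d_{t,H}$.

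Any countable cover of $S'_t(y)$ by compact sets has a member of positive measure. Covering this member takes at least $2^{n_j(g^j_t-o(1))}$ sets of diameter less than $2^{-n_j}$, so its upper box dimension is at least $d_{t,p}$. Hence $\dim_pS'_t(y)\ge d_{t,p}$.
\end{proof}

\subsection*{The criterion}

Let $\mathcal A$ and $\mathcal B$ be sets of marked terms. Fix non-negative numbers $a_\tau$ for $\tau\in\mathcal A$ and $b_\tau$ for $\tau\in\mathcal B$. Call a set $S\subset E$ \emph{admissible} if $\dim_\tau S\le b_\tau$ for all $\tau\in\mathcal B$. Call a splitting $S=\bigcup_{\tau\in\mathcal A}S^\tau$ \emph{good} if $\dim_\tau S^\tau\le a_\tau$ for all $\tau\in\mathcal A$.

\begin{theorem}\label{criterion}
Consider the following statements.
\begin{enumerate}
\item[\textup{(i)}] No $d\in B_E$ has both $d_\tau\le b_\tau$ for all $\tau\in\mathcal B$ and $d_\tau>a_\tau$ for all $\tau\in\mathcal A$.
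\item[\textup{(ii)}] Every admissible compact set has a good splitting into Borel parts.
\item[\textup{(iii)}] Every admissible set has a good splitting.
\end{enumerate}
Statements \textup{(i)} and \textup{(ii)} are equivalent and imply \textup{(iii)}. If at most one element of $\mathcal A$ has a non-empty condition, all three are equivalent.
\end{theorem}

Example~3 shows that, under the continuum hypothesis, the last claim fails for two non-empty conditions.

\begin{proof}
Assume (i), and let $S$ be admissible. Take the map from Theorem~\ref{direct} and put $S^\tau=\{s\in S\colon d_\tau(s)\le a_\tau\}$. These sets cover $S$ by part (a) of that theorem, and they form a good splitting by part (b). They are Borel if $S$ is compact.

Now let $d$ violate (i), and take $S$ and $\nu$ from Theorem~\ref{reverse}. The set $S$ is admissible. For $\tau\in\mathcal A$, every Borel set $S'\subset S$ with $\dim_\tau S'\le a_\tau$ has measure zero. So (ii) fails.

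Suppose in addition that at most one element of $\mathcal A$ has a non-empty condition, and that this $S$ has a good splitting. Let $\tau\in\mathcal A$ have an empty condition. The corresponding projection of $S^\tau$ is contained in a Borel set with the same dimension of the relevant kind. The preimage of this Borel set in $S$ contains $S^\tau$ and has measure zero. After removing all these preimages we have a Borel set of full measure. It must lie in the one remaining part, so it also has measure zero, a contradiction.
\end{proof}

\subsection*{Linear inequalities}

Let $\mathcal I,\mathcal J$ be disjoint sets of terms, and let $\lambda_t,\mu_t$ be positive. We call the inequality
\begin{equation}\label{entropy}
\sum_{t\in\mathcal I}\lambda_tH_t(\xi,\eta)\le\sum_{t\in\mathcal J}\mu_tH_t(\xi,\eta)
\end{equation}
\emph{valid} if it holds for all $\xi,\eta$ with finite ranges in $E$. An \emph{allowed marking} $t\mapsto\tau(t)$ marks the terms on the left by $H$ and the terms on the right by $p$, with at most one exception in total.

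\begin{proposition}\label{faces}
A vector $d$ belongs to $B_E$ if and only if $d_{t,H}\le d_{t,p}$ for all $t$, $d_{\{i\},p}\le1$ for all $i$, and
\begin{equation}\label{marked}
\sum_{t\in\mathcal I}\lambda_td_{\tau(t)}\le\sum_{t\in\mathcal J}\mu_td_{\tau(t)}
\end{equation}
for every valid inequality~\textup{(\ref{entropy})} and every allowed marking.
\end{proposition}

\begin{proof}
Let $d$ be the profile of $K$. The first two conditions are clear. Choose $h\in K$ with $h_{t_0}=d_{\tau(t_0)}$ for the exceptional term $t_0$, or any $h\in K$ if there is no exception. Then $d_{\tau(t)}\le h_t$ on $\mathcal I$ and $h_t\le d_{\tau(t)}$ on $\mathcal J$. This gives~(\ref{marked}).

Conversely, let $d$ satisfy the conditions, and consider the box $\prod_t[d_{t,H},d_{t,p}]$. Take a face obtained by fixing one coordinate $t_0$ at one end of its interval. Suppose that this face misses the closed convex cone $\Gamma_E$. Then some linear functional is non-positive on $\Gamma_E$ and positive on the face. Its positive and negative coefficients define the left and right sides of a valid inequality.

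Consider the vertex of the face whose coordinates other than $t_0$ are at their lower ends on $\mathcal I$ and at their upper ends elsewhere. The functional is positive there, which contradicts~(\ref{marked}). So all these faces meet $\Gamma_E$. Choose a point of $\Gamma_E$ on each of them. These points lie in $P_E$, and their set has profile $d$.
\end{proof}

A term $(I\cnd J)$ with $I\preceq J$ has identically zero entropy and can be deleted from any inequality. We call such terms \emph{degenerate}.

\begin{theorem}\label{linear}
Let $\mathcal I$ be non-empty and contain no degenerate terms, and fix an allowed marking. If~\textup{(\ref{entropy})} is valid, then for every $S\subset E$ and all $a_t\ge0$ with
\[
\sum_{t\in\mathcal J}\mu_t\dim_{\tau(t)}S\le\sum_{t\in\mathcal I}\lambda_ta_t
\]
there is a splitting $S=\bigcup_{t\in\mathcal I}S^t$ with $\dim_{\tau(t)}S^t\le a_t$. For compact $S$ the parts can be chosen to be Borel.

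If~\textup{(\ref{entropy})} is not valid, then for some compact $S\subset E$ and some $a_t\ge0$ satisfying the displayed assumption there is no such splitting into Borel parts. If at most one term in $\mathcal I$ has a non-empty condition, there is no such splitting at all.
\end{theorem}

The two theorems of~\cite{shen} form the case where $E=\R^m$, all conditions are empty, and the marking has no exception.

\begin{proof}
For the first part put $b_{\tau(t)}=\dim_{\tau(t)}S$ for $t\in\mathcal J$. Then~(\ref{marked}) gives statement (i) of Theorem~\ref{criterion}.

For the second part take $h\in\Gamma_E$ that violates the inequality. For each $t=(I\cnd J)\in\mathcal I$ there is $v\in E$ with $v_J=0$ and $v_I\ne0$. If $\xi$ is uniform on $\{0,v\}$, then $H_t(\xi,0)=1$. Adding small multiples of these entropy vectors to $h$ and scaling, we may assume that $h\in P_E$ and $h_t>0$ on $\mathcal I$.

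Put $b_{\tau(t)}=h_t$ on $\mathcal J$. On $\mathcal I$ choose $0\le a_t<h_t$ so that still $\sum_{\mathcal I}\lambda_ta_t\ge\sum_{\mathcal J}\mu_th_t$. The profile of $\{h\}$ violates (i), and the proof of Theorem~\ref{criterion} provides the required compact set.
\end{proof}

If the right-hand side of~(\ref{entropy}) has no conditions, it is enough to check validity for $\eta=0$, that is, for ordinary entropies. Indeed, $\eta$ can only decrease the left-hand side. An example with sections on both sides is $H_2+H_{23\cnd1}\le H_{23}+H_{2\cnd1}$. It is valid because $H(\xi_3\cnd\xi_2,\xi_1,\eta_1)\le H(\xi_3\cnd\xi_2)$.

\subsection*{Dimensions without splitting}

The same theorems describe the possible dimensions of a single set.

\begin{corollary}\label{algebraic}
The vectors $(\dim_\tau S)_\tau$ of non-empty sets $S\subset E$ are exactly the coordinatewise maxima of finite non-empty subsets of $B_E$. Each of them is attained by a compact set.

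Let $E$ be spanned by the columns of a matrix $\Theta$, and let $\sigma$ be an embedding into $\R$ of the field generated by its entries. Then the span $E'$ of the columns of $\sigma(\Theta)$ has $B_{E'}=B_E$, and so it has the same dimension vectors.
\end{corollary}

\begin{proof}
By Theorem~\ref{direct}, $\dim_\tau S$ is the maximum of $d_\tau$ on the closure of $d(S)$, a compact subset of $B_E$. Choose one maximizer for each $\tau$. Conversely, take a finite union of sets from Theorem~\ref{reverse}.

As a vector space over any countable subfield, $\R$ has dimension continuum. So there is an additive bijection $\varphi\colon\R\to\R$ with $\varphi(\theta x)=\sigma(\theta)\varphi(x)$ for all entries $\theta$ of $\Theta$. Applied coordinatewise, it maps $E$ onto $E'$ and preserves all entropies.
\end{proof}

For example, consider the images of a planar set under $x$, $y$, $x+y$ and $x+\theta y$. The possible tuples of their Hausdorff and packing dimensions are the same for all transcendental $\theta$, however well $\theta$ is approximated by rationals.

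For coordinate projections the answer is explicit. A \emph{fractional cover} of $I$ is a family of weights $\mu_J\ge0$ on non-empty sets $J$ such that $\sum_{J\ni i}\mu_J\ge1$ for all $i\in I$.

\begin{corollary}
Let numbers $\alpha_I,\beta_I$ be given for all non-empty $I\subset\{1,\ldots,m\}$. A non-empty set $S\subset\R^m$ with $\dim_HS_I=\alpha_I$ and $\dim_pS_I=\beta_I$ for all $I$ exists if and only if $0\le\alpha_I\le\beta_I$, $\beta_{\{i\}}\le1$, and
\[
\beta_I\le\sum_J\mu_J\beta_J,\qquad
\alpha_I\le\mu_{J_0}\alpha_{J_0}+\sum_{J\ne J_0}\mu_J\beta_J
\]
for all $i$, all non-empty $I,J_0$, and all fractional covers $\mu$ of $I$. The set can be chosen to be compact.
\end{corollary}

\begin{proof}
By Shearer's inequality (see~\cite{madiman-tetali}), $h_I\le\sum_J\mu_Jh_J$ on $P_{\R^m}$. Given the profile of a set $K$, apply this to a vector of $K$ that maximizes $h_I$ and to one that minimizes $h_{J_0}$. This proves the two inequalities for profiles, and Theorem~\ref{direct} carries them over to sets.

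For the converse we use independent coordinates and $\eta=0$. They give, for any $w\in[0,1]^m$, a vector of $P_{\R^m}$ with $h_J=w(J)=\sum_{j\in J}w_j$. By linear programming duality, the maximum of $w(I)$ subject to $w\ge0$ and $w(J)\le c_J$ for all $J$ equals the minimum of $\sum_J\mu_Jc_J$ over the fractional covers of $I$.

Fix $I$. Taking $c=\beta$, we get $w$ with $w(I)=\beta_I$. Let $K_I$ consist of the corresponding vector and the zero vector. Next, for each $J_0$, lower the single bound $c_{J_0}$ to $\alpha_{J_0}$ and get $w$ with $w(I)\ge\alpha_I$. Let $K'_I$ consist of the vectors obtained for all $J_0$.

The profiles of both sets satisfy $d_{J,H}\le\alpha_J$ and $d_{J,p}\le\beta_J$ for all $J$. The first has $d_{I,p}=\beta_I$, and the second has $d_{I,H}=\alpha_I$. Apply Corollary~\ref{algebraic} to the set of these profiles for all $I$.
\end{proof}

\subsubsection*{Discussion}

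A section fixes infinitely many digits of a point, and its dimension depends on infinitely many scales. Theorem~\ref{criterion} shows that nevertheless finitely many limits of entropy vectors, each involving one extra random vector for the later digits, decide a splitting statement for compact sets and Borel parts. Like Shen's theorem, it is a reduction to information inequalities, and it gives no explicit description of the cone $\Gamma_E$.

Two questions are left open. We obtained Borel parts for compact sets, and we do not know whether they can be obtained for all Borel sets. Also, the proof of Theorem~\ref{direct} places an entropy vector between the complexities $k_t$ and the new code lengths $k'_t$. It does not decide whether Kolmogorov complexities with infinite sequences as conditions themselves satisfy all valid inequalities~(\ref{entropy}).

\end{document}
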